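\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathcal{H}}
\begin{document}

\begin{center}
{\Large \textbf{Variable selection at the oracle threshold under an unknown isotropic spatial covariance}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We consider a multivariate linear regression observed once on a grid of $\mathbb{Z}^d$, $d\geqslant 2$, with Gaussian covariates and errors whose spatial covariances are isotropic and unknown. We construct a procedure that recovers the $s$ relevant variables among $p$ as soon as their generalized least squares signal-to-noise ratios exceed $(1+\delta)(\sqrt{2\log p}+\sqrt{2\log s})$. For independent covariates, an oracle who knows all the covariances cannot do better. The result is uniform over isotropic error covariances, provided that no set of directions of an explicit size carries a visible share of the information. No mixing, decay, smoothness or condition number bound is imposed on the errors, so increasing-domain and infill sampling are treated together. If isotropy is replaced by stationarity, or if $d=1$, no multiple of the oracle threshold suffices.

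\section{Introduction}
\noindent Variable selection in linear regression is well understood when the errors are independent and Gaussian. With $p$ orthogonal candidates of which $s$ are relevant, exact recovery becomes possible when the standardized coefficients pass $\sqrt{2\log p}+\sqrt{2\log s}$ (see \cite{butucea}), and related results hold for Gaussian designs (\cite{genovese}, \cite{ndaoud}). With spatial data the errors are correlated, their covariance is unknown, and only one realization is available. One line of work assumes a parametric covariance and uses information criteria (\cite{hoeting}, \cite{chang}) or penalized likelihood (\cite{chu}). Another leaves the covariance unspecified and uses unweighted moments under weak dependence, as in \cite{wangzhu} and, for time series, \cite{basu}. Our starting point, the paper of Ebende Penda, Bouka and Nkiet \cite{ebn}, belongs to the second line. It studies the consistency of a covariance-based criterion, for fixed $p$ and fixed coefficients, when the data form an isotropic and strongly mixing field on a grid of $\mathbb{Z}^d$, $d\geqslant 2$. Unweighted methods give up the gain of generalized least squares, which can be arbitrarily large. For time series with a fixed regular spectral density, this gain can be recovered adaptively (\cite{hannan}, \cite{hidalgo}), whereas inference that is uniform over stationary errors meets known obstructions (\cite{pp}). Nonparametric estimators of a spatial covariance are studied in \cite{verzelen}, with risk bounds involving its extreme eigenvalues, and in \cite{wangghosh}.

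In this paper, we ask how much a variable selection method must pay for not knowing the spatial covariance. We show that the isotropy assumed in \cite{ebn}, without any mixing, makes this price zero to first order. Under stationarity alone the price is unbounded. To our knowledge, the oracle threshold has not previously been attained uniformly over a nonparametric class of spatial covariances with arbitrary conditioning. The result concerns statistical limits, and we do not claim that the procedure runs in polynomial time.

The reason for the positive result is arithmetic. A grid of $N$ sites determines only $D=o(N)$ distinct distances when $d\geqslant 2$. In the plane, $D$ is of order $N/\sqrt{\log N}$ by Landau's theorem (\cite{landau}, \cite{erdos}). General entropy bounds for algebraic families, such as those of \cite{zhang}, cost $D\log N$, which then exceeds $N$. Our main tool is a concentration inequality for the inverses of all matrices in a $D$-dimensional linear space. It costs only $D\log(eN/D)$ and involves no condition number. Its proof combines B\'ezout's theorem with the comparison of norms on spaces of polynomials used in \cite{barvinok} and the self-bounding argument of \cite{kmr}. The procedure borrows conditional calibration from \cite{candes} and \cite{liu}, and score matching on artificially perturbed data from \cite{hyvarinen} and \cite{vincent}.

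Section \ref{smodel} describes the model and the oracle signal strength, and Section \ref{sproc} defines the procedure. Section \ref{sres} states the assumptions, the upper bound and two lower bounds. Section \ref{sex} gives examples, and Section \ref{sproofs} contains the proofs.

\section{Model and characterization of the signal strength}\label{smodel}

\noindent On the grid $\mathcal{I}_n=\{1,\dots,n\}^d$, which has $N=n^d$ sites, we observe
\[
Y_{\mathbf{i}}=BX_{\mathbf{i}}+\varepsilon_{\mathbf{i}},\qquad \mathbf{i}\in\mathcal{I}_n,
\]
together with the $X_{\mathbf{i}}$. Here $X_{\mathbf{i}}\in\R^p$, $Y_{\mathbf{i}}\in\R^q$, $p\geqslant 2$ and $q\geqslant 1$. Let $b_1,\dots,b_p$ be the columns of $B$ and $I=\{1,\dots,p\}$. The aim is to recover $I_1=\{j\in I: b_j\neq 0\}$, whose cardinality $s\geqslant 1$ is at most a known integer $\bar s$. Everything may depend on $n$, including the laws of the fields.

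Write $X^{(j)}\in\R^N$ for the $j$-th covariate over all sites and $X^{(-j)}$ for the collection of the others. Stacking the $q$ responses gives
\[
Y=\sum_{j=1}^p b_j\otimes X^{(j)}+\varepsilon\in\R^{qN},
\]
where $\otimes$ is the Kronecker product. We denote by $\|\cdot\|$ the Euclidean and operator norms, by $\|\cdot\|_\HS$ the Hilbert--Schmidt norm, by $\preceq$ the order of symmetric matrices and by $\mathrm{Id}$ an identity matrix.

A symmetric matrix indexed by $\{1,\dots,r\}\times\mathcal{I}_n$ is called \emph{isotropic} if its entry $((a,\mathbf{i}),(a',\mathbf{i}'))$ depends on the two sites only through $\|\mathbf{i}-\mathbf{i}'\|$. This is the notion of \cite{ebn} without its sign and summability requirements. These matrices form a linear space $\mathscr{L}_r$ of dimension at most $r^2D_n$, where $D_n\leqslant N$ is the number of values of $\|\mathbf{i}-\mathbf{i}'\|$. Squared distances are integers, so $D_n\leqslant dn^2$. For $d=2$ they are sums of two squares, so $D_n=O(n^2/\sqrt{\log n})$ by \cite{landau}. The complexity of the problem will be measured by
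\[
H=\left\lceil q^2D_n\log(eN/D_n)+q\bar s\log p\right\rceil .
\]
For fixed $q$ and $d\geqslant 2$, we have $H=o(N)$ whenever $\bar s\log p=o(N)$.

The covariates will be jointly Gaussian. Let $N(m_j,\Gamma_j)$ be the law of $X^{(j)}$ given $X^{(-j)}$, and let $\Sigma$ be the covariance matrix of $\varepsilon$. When $\Sigma$ is invertible, the \emph{oracle signal strength} $z_j\geqslant0$ is defined by
\[
z_j^2=\tr\left[(b_jb_j^T\otimes\Gamma_j)\,\Sigma^{-1}\right].
\]
It is the mean squared norm, after whitening by the true error covariance, of the part of the $j$-th signal that the other covariates cannot predict. For white noise covariates and errors of unit variance, $z_j^2=N\|b_j\|^2$.

Let $\mu_{j,1}\geqslant\mu_{j,2}\geqslant\cdots$ be the eigenvalues of $(\mathrm{Id}_q\otimes\Gamma_j)\Sigma^{-1}$. For $j\in I_1$ put
\[
\pi_j=\frac{\|b_j\|^2}{z_j^2}\sum_{i\leqslant H}\mu_{j,i}.
\]
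When $q=1$, this is the share of $z_j^2$ carried by the $H$ most informative of the $N$ directions. Our main condition will be $\pi_j\to0$.

\section{The variable selection procedure}\label{sproc}

\noindent The criterion of \cite{ebn} assesses $X^{(j)}$ through its covariance with the residual of $Y$ on the other covariates. We do the same after passing the residual through a whitening filter learned from the data.

The procedure uses a level $\alpha\in(0,1/2]$ and a number $h$ of the order of $H+\log(1/\alpha)$. We put $L=\log(p/\alpha)$. For each $j$, it also uses a subspace $F_j\subset\R^N$ meant to contain $m_j$, and a positive definite matrix $G_j$ meant to be a rough bound on $\Gamma_j$. Both may be computed from $X^{(-j)}$. The simplest choice is $F_j=\{0\}$ with $G_j$ a multiple of the identity.

Fix $j$. We first multiply the covariates, the $q$ blocks of $Y$ and the elements of $F_j$ by $G_j^{-1/2}$. Covariance matrices and the spaces $\mathscr{L}_r$ are replaced by their images under the corresponding congruence. We keep the same notation for the transformed objects. This changes neither $\dim\mathscr{L}_r$, nor $z_j$, nor $\pi_j$.

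\subsection{Estimation of the whitening filter}
\noindent For $K\subset I\setminus\{j\}$ with $|K|\leqslant\bar s$, let
\[
E_K=\R^q\otimes\big(F_j+\operatorname{span}\{X^{(i)}:i\in K\}\big),
\]
and let the columns of $Q_K$ be an orthonormal basis of $E_K^\perp$. For $\lambda>0$, the candidate filters are
\begin{equation}\label{filters}
W=Q_K\big(Q_K^T(A+\lambda\,\mathrm{Id})Q_K\big)^{-1}Q_K^T,\qquad A\in\mathscr{L}_q,\quad A\succeq0,\quad |K|\leqslant\bar s,
\end{equation}
with $W=0$ if $E_K^\perp=\{0\}$. Each of them removes a few covariates and applies an inverse working covariance. They satisfy $0\preceq W\preceq\lambda^{-1}\mathrm{Id}$.

Draw a standard Gaussian vector $g_0\in\R^{qN}$ independently of the data and put $Y_\lambda=Y+\sqrt\lambda\,g_0$. Let $\widehat W$ minimize
\begin{equation}\label{crit}
\|WY_\lambda\|^2-2\tr W
\end{equation}
over the filters \eqref{filters}, up to an error $1/\lambda$. Using a countable dense set of matrices $A$, we take $\widehat W$ to be a measurable function of $(X^{(-j)},Y_\lambda)$. For $a\in\R^q$, we set
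\[
P_a=a^T\otimes\mathrm{Id}_N,\qquad \widehat u_a=P_a\widehat WY_\lambda .
\]
Note that $\widehat u_a\in F_j^\perp$.

\subsection{Estimation of the variance}
\noindent Let $\Pi$ be the orthogonal projector on $F_j^\perp$. Let $\widehat\Gamma$ minimize $\|\Pi(X^{(j)}X^{(j)T}-A)\Pi\|_\HS$ over $A\in\mathscr{L}_1$ with $0\preceq A\preceq\mathrm{Id}$. Put
\[
\mathscr{D}=\{M\in\Pi\mathscr{L}_1\Pi:\ \|M\|\leqslant1,\ \|M\|_\HS^2\leqslant h\}.
\]
For $u\in F_j^\perp$, our upper confidence bound for $u^T\Gamma_ju$ is
\[
\widehat v(u)=u^T\widehat\Gamma u+\sup_{M\in\mathscr{D}}u^TMu .
\]

\subsection{Estimation of the relevant set}
\noindent With the convention $0/0=0$, the criterion is
\[
\widehat\xi_j(\lambda)=\sup_{a\in\R^q}\frac{\widehat u_a^TX^{(j)}}{\sqrt{\widehat v(\widehat u_a)}} .
\]
The appropriate $\lambda$ is unknown, so all scales are tried. For $\ell\in\mathbb{Z}$, let
\[
\lambda_\ell=2^\ell h/L,\qquad t_\ell=\sqrt q+\sqrt{2L+2\log(4+4\ell^2)} .
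\]
The selected set is
\[
\widehat I_1=\{j\in I:\ \widehat\xi_j(\lambda_\ell)\geqslant t_\ell\ \text{ for some }\ell\in\mathbb{Z}\}.
\]

\section{Consistency and optimality results}\label{sres}

\noindent We list the assumptions first. We then give a finite-sample bound, the main theorem and the two lower bounds.

\subsection{Assumptions}

\begin{assumption}\label{a1}
The errors are independent of the covariates.
\end{assumption}

\begin{assumption}\label{a2}
The covariates are centered and jointly Gaussian. There is $\kappa\geqslant1$ such that, for each $j$, the matrix $\Gamma_j$ is isotropic and
\[
m_j\in F_j,\qquad \dim F_j\leqslant\bar s,\qquad \kappa^{-1}G_j\preceq\Gamma_j\preceq G_j .
\]
\end{assumption}

\begin{assumption}\label{a3}
The vector $\varepsilon$ is centered Gaussian and $\Sigma$ is isotropic.
\end{assumption}

\begin{remark}\label{rem}\upshape
The constant $\kappa$ is not used by the procedure and will not affect the asymptotic threshold. Assumption \ref{a2} covers the following designs.
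\begin{itemize}
\item Independent isotropic covariates, each with its own unknown spectral density lying between two positive constants, the upper one being known. Take $F_j=\{0\}$ and $G_j$ a multiple of the identity.
\item Correlated covariates with an unknown covariance $V\otimes\Gamma$, where $\Gamma$ is as in the first case, $V$ has eigenvalues between two such constants, and $p\leqslant\bar s+1$. Here $\Gamma_j=\Gamma/(V^{-1})_{jj}$, and $F_j$ is the span of the other covariates.
\item Independent covariates with a common isotropic covariance that is nonsingular and otherwise arbitrary, when $p>64N$. Take $F_j=\{0\}$ and $G_j=\frac2{p-1}\sum_{i\neq j}X^{(i)}X^{(i)T}$. By the Gaussian singular value bounds of \cite{ds}, the inequalities hold for all $j$ with $\kappa=4$, outside an event of probability at most $2pe^{-(p-1)/128}$. The proofs are conditional on $X^{(-j)}$, so this probability is simply added to the error bounds. In this case nothing is known about either covariance except isotropy.
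\end{itemize}
General unknown cross-covariances between the covariates are not covered.
\end{remark}

\subsection{Results}
\noindent The first result holds for every isotropic $\Sigma$, singular or not. It involves the regularized signal strength
\[
z_j(\lambda)^2=\tr\left[(b_jb_j^T\otimes\Gamma_j)\,(\Sigma+2\kappa\lambda\,\mathrm{Id}_q\otimes\Gamma_j)^{-1}\right].
\]

\begin{proposition}\label{prop}
There is an absolute constant $C_0\geqslant1$ such that the following holds for $h\geqslant C_0(H+\log(1/\alpha))$.
\begin{itemize}
\item[$(i)$] Under Assumptions \ref{a1} and \ref{a2}, whatever the law of the errors, $P(\widehat I_1\subset I_1)\geqslant1-2\alpha$.
\item[$(ii)$] Under Assumptions \ref{a1} to \ref{a3}, suppose that for each $j\in I_1$ there is $\ell\in\mathbb{Z}$ with $\lambda_\ell\geqslant\|b_j\|^2$ and
\begin{equation}\label{cond}
z_j(\lambda_\ell)\geqslant t_\ell+\sqrt{2\log(s/\alpha)}+C_0\|b_j\|\sqrt{\kappa h/\lambda_\ell}.
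\end{equation}
Then $P(\widehat I_1=I_1)\geqslant1-4\alpha$.
\end{itemize}
\end{proposition}

\noindent The next theorem is the main result. It concerns an arbitrary sequence of models indexed by $n\to+\infty$, and is therefore uniform in the covariances.

\begin{theorem}\label{main}
Let Assumptions \ref{a1} to \ref{a3} hold, with $q$ and $\kappa$ fixed and $\Sigma$ invertible. Let $\alpha\to0$ with $\log(1/\alpha)=O(H)$, and take $h=C_0(H+\log(1/\alpha))$. Suppose that
\begin{equation}\label{spread}
\max_{j\in I_1}\pi_j\to0,\qquad \max_{j\in I_1}\log\big(2+\big|\log\|b_j\|\big|\big)=o\big(\log(p/\alpha)\big),
\end{equation}
and that, for some fixed $\delta>0$,
\begin{equation}\label{thr}
\min_{j\in I_1}z_j\geqslant(1+\delta)\left(\sqrt{2\log(p/\alpha)}+\sqrt{2\log(s/\alpha)}\right).
\end{equation}
Then $P(\widehat I_1=I_1)\to1$. In particular, if $p\to+\infty$ and $\alpha=1/\log p$, condition \eqref{thr} may be replaced by
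\[
\min_{j\in I_1}z_j\geqslant(1+\delta)\left(\sqrt{2\log p}+\sqrt{2\log s}\right).
\]
\end{theorem}

\noindent The second condition in \eqref{spread} pays for the search over scales. For fixed $p$, and $\|b_j\|$ between two fixed powers of $n$, a suitable $\alpha$ gives consistency as soon as $\pi_j\to0$ and $z_j^2/\log\log n\to+\infty$ for all $j\in I_1$. For growing $p$, the threshold cannot be lowered even if everything except $I_1$ is known.

\begin{theorem}\label{oracle}
Let Assumptions \ref{a1} and \ref{a3} hold with $\Sigma$ invertible, and let the covariates be independent with a common nonsingular law $N(0,\Gamma)$. Let $I_1$ be uniform among the subsets of size $s\leqslant p/2$, with $b_j=b\neq0$ on $I_1$. Write $z$ and $\pi$ for the common values of $z_j$ and $\pi_j$ on $I_1$. If $p\to+\infty$, $\pi\to0$ and, for some fixed $\delta>0$,
\[
z\leqslant(1-\delta)\left(\sqrt{2\log p}+\sqrt{2\log s}\right),
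\]
then $P(\widetilde I=I_1)\to0$ for every estimator $\widetilde I$, even one that uses $\Sigma$, $\Gamma$, $b$ and $s$.
\end{theorem}

\noindent Finally, stationarity cannot replace isotropy, even when the information is spread over a fifth of all directions.

\begin{theorem}\label{stat}
Let $d\geqslant1$, $N\geqslant40$ and $q=1$. Let the $X^{(j)}_{\mathbf{i}}$ be independent $N(0,1)$ variables. For every $z>0$, every $\gamma>0$ and every possibly randomized estimator $\widetilde I$, there are $j\in I$ and a centered stationary Gaussian error field on $\mathbb{Z}^d$, independent of the covariates and with $\Sigma$ invertible, such that the model with $I_1=\{j\}$ and $b_j=1$ satisfies
\[
z_j\geqslant z,\qquad \mu_{j,1}\leqslant 5z_j^2/N,\qquad P(\widetilde I=I_1)\leqslant 1/p+\gamma .
\]
\end{theorem}

\noindent In these models $\pi_j\leqslant5H/N$. For $d\geqslant2$ they can therefore satisfy every hypothesis of Theorem \ref{main} except the isotropy of $\Sigma$, and yet no method improves on guessing. For $d=1$ they are isotropic, which explains the restriction to $d\geqslant2$. We do not know whether $H$ has the smallest possible order in the definition of $\pi_j$.

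\section{Examples}\label{sex}

\noindent We check that $\pi_j=O(H/N)$ in two settings. In both, $\pi_j\to0$ for $d\geqslant2$ when $\bar s\log p=o(N)$.

\subsection{Increasing domain with arbitrary dependence}
\noindent Let the eigenvalues of the $\Gamma_j$ lie between two positive constants. Let the errors be any isotropic Gaussian field with bounded variance and a nugget, so that $\Sigma\succeq c\,\mathrm{Id}$. Their correlations may decay arbitrarily slowly, or not at all. Then $\mu_{j,1}=O(1)$. Apply the inequality $v^T\Sigma^{-1}v\geqslant\|v\|^4/(v^T\Sigma v)$ to the vectors equal to $b_j$ at one site and to $0$ elsewhere. This gives $z_j^2\geqslant c'N\|b_j\|^2$, and hence $\pi_j=O(H/N)$.

\subsection{Infill sampling}
\noindent Let $q=1$. Let the covariates and the errors be independent Mat\'ern fields of smoothness $\nu_X\leqslant\nu_\varepsilon$, observed at the points $\mathbf{i}/n$. One may take for $G_j$ a large enough multiple of any Mat\'ern matrix of smoothness $\nu_X$, or use the third case of Remark \ref{rem}. On $[-\pi,\pi]^d$, a sampled field of smoothness $\nu$ has spectral density of order $n^{-2\nu}(n^{-2}+\|\theta\|^2)^{-\nu-d/2}$. Thus $\mu_{j,1}=O(n^{2(\nu_\varepsilon-\nu_X)})$ and $\Gamma_j\succeq cn^{-2\nu_X}\mathrm{Id}$. A finite difference of the errors of fixed order greater than $\nu_\varepsilon$ has variance $O(n^{-2\nu_\varepsilon})$, so every diagonal entry of $\Sigma^{-1}$ is at least $cn^{2\nu_\varepsilon}$. Therefore
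\[
z_j^2\asymp b_j^2\,n^{d+2(\nu_\varepsilon-\nu_X)},\qquad \pi_j=O(H/N).
\]
If $\log\log n=o(\log p)$, coefficients of order $n^{\nu_X-\nu_\varepsilon-d/2}\sqrt{\log p}$ are selected, with the oracle constant. The procedure knows neither $\nu_\varepsilon$ nor that the errors are of Mat\'ern type.

\section{Proofs}\label{sproofs}

\noindent Below, $C$ denotes an absolute constant that may change from line to line. We often use Gaussian concentration: if $w\sim N(0,R)$ and $x>0$, then
\begin{equation}\label{conc}
P\left(\|w\|>\sqrt{\tr R}+\sqrt{2x\|R\|}\right)\leqslant e^{-x}.
\end{equation}

\subsection{A uniform concentration inequality}

\noindent An \emph{$(m,D,r)$-family} is a set of real matrices of the form $M_1\cdots M_r$, subject to the following conditions. Each factor has at most $m$ rows and $m$ columns. It ranges either in a fixed linear space of dimension at most $D$, or among the inverses of the invertible elements of such a space. In particular, a factor may be a fixed matrix.

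\begin{theorem}\label{uhw}
Let $\mathscr{M}$ be an $(m,D,r)$-family, $y$ a fixed vector and $g$ a standard Gaussian vector. Let $x\geqslant D\log(e+m/D)$. With probability at least $1-e^{-x}$, for all $M\in\mathscr{M}$,
\[
|g^TMy|\leqslant C_r\sqrt x\,\|My\|
\]
and, if the matrices are square,
\[
|g^TMg-\tr M|\leqslant C_r\left(\sqrt x\,\|M\|_\HS+x\|M\|\right).
\]
The constant $C_r$ depends only on $r$.
\end{theorem}

\noindent We use two facts about complex projective varieties.
\begin{itemize}
\item The multihomogeneous B\'ezout theorem (\cite{ms}): a system of $a+b$ bilinear equations on $\mathbb{P}^a\times\mathbb{P}^b$ has at most $\binom{a+b}{a}$ isolated solutions.
\item Chardin's bound (\cite{chardin}): if $V$ is irreducible of dimension $v$, the forms of degree $k\geqslant1$, modulo those vanishing on $V$, form a space of dimension at most $\deg V\binom{k+v}{v}$.
\end{itemize}

\noindent\textit{Proof}. \textit{Step 1: a dimension bound.} Let $\mathscr{A}$ be a linear space of $m\times m$ matrices, of dimension at most $D$, which contains an invertible matrix. Let $y\neq0$. In the projectivization of the complexification of $\mathscr{A}$, let $U$ be the open set of invertible matrices. Define $\phi:U\to\mathbb{P}^{m-1}$ by $\phi(A)=[A^{-1}y]$. The closure $V$ of its image is irreducible, of dimension $v<\min(D,m)$. We claim that
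\begin{equation}\label{deg}
\deg V\leqslant\binom{m-1}{v}.
\end{equation}
Choose a point of $U$ where $d\phi$ has rank $v$. Through it, choose a projective subspace $\Lambda$ of dimension $v$ on whose tangent space $d\phi$ is injective. The map $\Lambda\cap U\to V$ is dominant, between varieties of equal dimension. Its fibres are therefore finite and nonempty over a dense open set $V_0\subset V$. A general projective subspace $\Lambda'\subset\mathbb{P}^{m-1}$ of codimension $v$ meets $V$ in $\deg V$ points, all in $V_0$.

On $\Lambda\times\Lambda'\cong\mathbb{P}^v\times\mathbb{P}^{m-1-v}$, the condition $Aw\in\mathbb{C}y$ is a system of $m-1$ bilinear equations in $(A,w)$. Its solutions with $A\in U$ are the pairs $(A,\phi(A))$ with $\phi(A)\in\Lambda'$. They are finitely many, hence isolated, and there are at least $\deg V$ of them. B\'ezout's theorem gives \eqref{deg}.

Let $k\geqslant D\log(e+m/D)$ be an integer. By Chardin's bound and duality, the tensors $(A^{-1}y)^{\otimes k}$ span a space of dimension at most
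\[
\binom{m-1}{v}\binom{k+v}{v}\leqslant\binom{m+D}{D}2^{k+D}\leqslant(4e^2)^k .
\]

\textit{Step 2: linear forms.} Let $P$ be a fixed matrix. The polynomials $f_A(g)=(g^TPA^{-1}y)^k$, for real invertible $A\in\mathscr{A}$, span a space of dimension at most $(4e^2)^k$. Let $(f_i)$ be an orthonormal basis of this space for the Gaussian measure. By the Cauchy--Schwarz inequality and $(2k-1)!!\leqslant k^k$,
\[
f_A(g)^2\leqslant\mathbb{E}(f_A^2)\sum_if_i(g)^2\leqslant k^k\|PA^{-1}y\|^{2k}\sum_if_i(g)^2 .
\]
Taking expectations, we obtain for the family $M=PA^{-1}$
\begin{equation}\label{lin}
\left\|\sup_M\frac{|g^TMy|}{\|My\|}\right\|_{L^{2k}}\leqslant2e\sqrt k .
\end{equation}

Now let $M=M_1\cdots M_r$ range in an $(m,D,r)$-family. Put $w_0=y$ and $w_i=M_{r+1-i}w_{i-1}$. Each of these last relations reads $w_i-Aw_{i-1}=0$ or $Aw_i-w_{i-1}=0$, with $A$ in a fixed linear space. So $(w_0,\dots,w_r)$ solves an invertible block triangular system with right-hand side $(y,0,\dots,0)$. Its matrix has size at most $(r+1)m$ and lies in a linear space of dimension at most $rD+1$. Since $My=w_r$, inequality \eqref{lin} holds for every such family and every $y$, provided that $k\geqslant C_r'D\log(e+m/D)$ for a suitable $C_r'\geqslant1$, increasing in $r$. From now on, $k=\lceil C'_{2r}x\rceil$.

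\textit{Step 3: quadratic forms.} Let $g'$ be an independent copy of $g$. The vectors $g_\pm=(g\pm g')/\sqrt2$ are independent and standard Gaussian, and
\[
g^TMg-g'^TMg'=g_+^TMg_-+g_-^TMg_+ .
\]
Apply Jensen's inequality in $g'$, and then \eqref{lin} conditionally on one of $g_\pm$. For any positive deterministic weights $\rho(M)$, this gives
\begin{equation}\label{dec}
\left\|\sup_M\frac{|g^TMg-\tr M|}{\rho(M)}\right\|_{L^{2k}}\leqslant4e\sqrt k\left\|\sup_M\frac{\|Mg\|}{\rho(M)}\right\|_{L^{2k}} .
\end{equation}
Discard $M=0$, take $\rho(M)=\|M\|_\HS+\sqrt k\|M\|$, and let $\Theta=\sup_M\|Mg\|/\rho(M)\leqslant\|g\|$. The matrices $M^TM$ form an $(m,D,2r)$-family, and $\|M^TMg\|/\rho(M)^2\leqslant\Theta/\sqrt k$. Applying \eqref{dec} to them with weights $\rho(M)^2$ yields
\[
\|\Theta\|_{L^{2k}}^2\leqslant\|\Theta^2\|_{L^{2k}}\leqslant1+4e\|\Theta\|_{L^{2k}} .
\]
Hence $\|\Theta\|_{L^{2k}}\leqslant12$, and the left side of \eqref{dec} is at most $48e\sqrt k$. By Markov's inequality, the suprema on the left of \eqref{lin} and \eqref{dec} each exceed $e$ times their bound with probability at most $e^{-2k}$. Since $2e^{-2k}\leqslant e^{-x}$, the theorem follows.\hfill$\Box$

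\subsection{Technical lemmas}

\noindent In this subsection and the next, we fix $j$, work conditionally on $X^{(-j)}$ and use the transformed coordinates of Section \ref{sproc}. Write $b=b_j$, $\Gamma=\Gamma_j$ and $\eta=X^{(j)}-m_j$. Then $\eta\sim N(0,\Gamma)$ with $\kappa^{-1}\mathrm{Id}\preceq\Gamma\preceq\mathrm{Id}$, and $\eta$, $\varepsilon$, $g_0$ are independent. Put
\[
k=H+\log(1/\alpha)+3,\qquad\text{so that}\quad e^{-k}\leqslant\frac{\alpha}{20p}.
\]
By taking $C_0$ large, we may assume that $h/k$ exceeds any given absolute constant.

\begin{lemma}\label{lvar}
Under Assumption \ref{a2}, with probability at least $1-e^{-k}$, for all $u\in F_j^\perp$,
\[
u^T\Gamma u\leqslant\widehat v(u)\leqslant u^T\Gamma u+2\sup_{M\in\mathscr{D}}u^TMu .
\]
\end{lemma}

\noindent\textit{Proof}. Let $M=\Pi(\widehat\Gamma-\Gamma)\Pi$, so that $\|M\|\leqslant1$. Since $\Pi X^{(j)}=\Pi\eta$, the definition of $\widehat\Gamma$ gives
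\[
\|M\|_\HS^2\leqslant2\big(\eta^TM\eta-\tr(M\Gamma)\big).
\]
Apply Theorem \ref{uhw} to the linear space $\Gamma^{1/2}\Pi\mathscr{L}_1\Pi\Gamma^{1/2}$. With the stated probability, the right side is at most $C(\sqrt k\|M\|_\HS+k)$. Thus $\|M\|_\HS^2\leqslant Ck\leqslant h$. Both $M$ and $-M$ then belong to $\mathscr{D}$, which proves the two inequalities.\hfill$\Box$

\bigskip

\noindent Fix $\lambda\geqslant\|b\|^2$ and let $K_0=I_1\setminus\{j\}$. We decompose
\[
Y_\lambda=f+\varepsilon+\zeta,\qquad \zeta=b\otimes\eta+\sqrt\lambda\,g_0,
\]
where $f\in E_{K_0}$ is a function of $X^{(-j)}$. The covariance of $\zeta$ is $\Omega=bb^T\otimes\Gamma+\lambda\,\mathrm{Id}$, which satisfies
\begin{equation}\label{omega}
\lambda\,\mathrm{Id}\preceq\Omega\preceq2\lambda\,\mathrm{Id}.
\end{equation}
Put $S=\Sigma+\Omega$ and $\psi=S^{-1}(\varepsilon+\zeta)$. The next lemma shows that the learned filter reproduces $\psi$, with an error that does not depend on $\Sigma$.

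\begin{lemma}\label{lfilter}
Under Assumptions \ref{a1} to \ref{a3}, with probability at least $1-3e^{-k}$,
\[
\|\widehat WY_\lambda-\psi\|\leqslant C\sqrt{k/\lambda}.
\]
\end{lemma}

\noindent\textit{Proof}. Let $W_0$ be the filter \eqref{filters} with $K=K_0$ and $A=\Sigma+bb^T\otimes\Gamma\in\mathscr{L}_q$. Put $\tau=\sqrt{k/\lambda}$ and $w=(\widehat W-W_0)Y_\lambda$. Comparing the values of \eqref{crit} at $\widehat W$ and $W_0$ gives
\begin{equation}\label{basic}
\|w\|^2\leqslant2(T_1+T_2+T_3)+1/\lambda,
\end{equation}
where
\[
T_1=\tr(\widehat W-W_0)-w^T\Omega^{-1}\zeta,\quad T_2=w^T(\Omega^{-1}\zeta-\psi),\quad T_3=w^T(\psi-W_0Y_\lambda).
\]

\textit{Bound on $T_1$.} Condition also on $\varepsilon$, so that $y=f+\varepsilon$ is fixed, and write $\zeta=\Omega^{1/2}g$. For any filter $W$, the difference $\Delta=W-W_0$ has norm at most $1/\lambda$ and can be written
\[
\Delta=\begin{pmatrix}Q_K&-\mathrm{Id}\end{pmatrix}
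\begin{pmatrix}Q_K^T(A+\lambda\,\mathrm{Id})Q_K&0\\0&\mathrm{Id}\end{pmatrix}^{-1}
\begin{pmatrix}Q_K^T\\W_0\end{pmatrix}.
\]
For fixed $K$, each of
\[
\Omega^{-1/2}\Delta,\qquad \Omega^{-1/2}\Delta\Omega^{1/2},\qquad \Omega^{1/2}\Delta^2,\qquad \Omega^{1/2}\Delta^2\Omega^{1/2}
\]
therefore ranges in a $(2qN,\,q^2D_n+2,\,5)$-family. There are at most $p^{\bar s}\leqslant e^k$ sets $K$. We apply Theorem \ref{uhw} with $x=Ck$, take a union bound and use \eqref{omega}. Put
\[
r_\Delta^2=\|\Delta y\|^2+\|\Delta\Omega^{1/2}\|_\HS^2 .
\]
With probability at least $1-e^{-k}$, all filters satisfy
\begin{align*}
|\zeta^T\Omega^{-1}\Delta Y_\lambda-\tr\Delta|
&\leqslant|g^T\Omega^{-1/2}\Delta y|+|g^T\Omega^{-1/2}\Delta\Omega^{1/2}g-\tr\Delta|\\
&\leqslant C\tau(r_\Delta+\tau),\\
\big|\|\Delta Y_\lambda\|^2-r_\Delta^2\big|
&\leqslant2|g^T\Omega^{1/2}\Delta^2y|+|g^T\Omega^{1/2}\Delta^2\Omega^{1/2}g-\tr(\Delta^2\Omega)|\\
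&\leqslant C\tau(r_\Delta+\tau).
\end{align*}
The second bound implies $r_\Delta\leqslant C(\|\Delta Y_\lambda\|+\tau)$. The first then gives $T_1\leqslant C\tau(\|w\|+\tau)$.

\textit{Bound on $T_2$.} Now condition on $Y_\lambda$ instead of $\varepsilon$, which fixes $w$. Since $\varepsilon$ and $\zeta$ are independent Gaussian vectors, $\Omega^{-1}\zeta$ is conditionally Gaussian with mean $\psi$ and covariance $\Omega^{-1}-S^{-1}\preceq\lambda^{-1}\mathrm{Id}$. Hence $T_2\leqslant\sqrt2\,\tau\|w\|$ with probability at least $1-e^{-k}$.

\textit{Bound on $T_3$.} We have $W_0f=0$, and $\mathrm{Id}-S^{1/2}W_0S^{1/2}$ is an orthogonal projector of rank $\dim E_{K_0}\leqslant2q\bar s$. So $\psi-W_0Y_\lambda$ is centered Gaussian with covariance $S^{-1}-W_0$, of rank at most $2q\bar s$ and norm at most $1/\lambda$. By \eqref{conc}, $\|\psi-W_0Y_\lambda\|\leqslant C\tau$ with probability at least $1-e^{-k}$. On that event $T_3\leqslant C\tau\|w\|$.

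On the intersection of the three events, \eqref{basic} gives $\|w\|^2\leqslant C\tau(\|w\|+\tau)$, so $\|w\|\leqslant C\tau$. The triangle inequality completes the proof.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop}}

\noindent The events of Lemma \ref{lvar} hold for all $j$ outside a set of probability at most $pe^{-k}\leqslant\alpha$. Also, $\widehat u_a^TX^{(j)}=\widehat u_a^T\eta$, because $m_j\in F_j$.

\bigskip

\noindent Proof of $(i)$: Let $j\notin I_1$. The vectors $\widehat u_a$ form a linear space of dimension at most $q$. This space is a function of $(X^{(-j)},\varepsilon,g_0)$, and is thus independent of $\eta$ given $X^{(-j)}$. Consequently,
\[
\sup_a\frac{\widehat u_a^T\eta}{(\widehat u_a^T\Gamma\widehat u_a)^{1/2}}
\]
is conditionally the norm of a standard Gaussian vector of dimension at most $q$. By \eqref{conc}, it reaches $t_\ell$ with probability at most $\alpha/(4p(1+\ell^2))$. On the event of Lemma \ref{lvar}, it is an upper bound for $\widehat\xi_j(\lambda_\ell)$. Summing over $j$ and $\ell$, and using $\sum_{\ell\in\mathbb{Z}}(1+\ell^2)^{-1}<4$, proves $(i)$.

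\bigskip

\noindent Proof of $(ii)$: Let $j\in I_1$, and let $\lambda=\lambda_\ell$ be as in \eqref{cond}. Put
\[
u=\widehat u_b,\qquad u_0=P_b\psi,\qquad \omega=\|b\|^2/\lambda,\qquad \sigma=\sqrt{\kappa h\omega}.
\]
The vector $u_0$ is centered Gaussian with covariance $R=P_bS^{-1}P_b^T$. Let $\tilde z^2=\tr(\Gamma R)$. Since $S\preceq\Sigma+2\kappa\lambda\,\mathrm{Id}_q\otimes\Gamma$, we have $\tilde z\geqslant z_j(\lambda)$. Moreover,
\[
\|R\|\leqslant\omega,\qquad \tr R\leqslant\kappa\tilde z^2,\qquad \|R\|_\HS\leqslant\sqrt{\kappa\omega}\,\tilde z .
\]
Use Lemma \ref{lfilter}, inequality \eqref{conc}, and Theorem \ref{uhw} for the matrix $R^{1/2}\Gamma R^{1/2}$ and for the space $R^{1/2}\Pi\mathscr{L}_1\Pi R^{1/2}$. With probability at least $1-6e^{-k}$, we get
\begin{gather*}
\|u-u_0\|\leqslant C\sqrt{h\omega},\qquad \|u_0\|\leqslant\sqrt\kappa\,\tilde z+\sqrt{2h\omega},\\
|u_0^T\Gamma u_0-\tilde z^2|\leqslant C(\sqrt{h\omega}\,\tilde z+h\omega),\qquad
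\sup_{M\in\mathscr{D}}|u_0^TMu_0|\leqslant\sqrt h\,\|R\|_\HS+Ch\omega .
\end{gather*}
By the first line, replacing one or both occurrences of $u_0$ by $u$ in $u_0^TMu_0$, where $\|M\|\leqslant1$, changes it by at most $C(\sigma\tilde z+\sigma^2)$. Condition \eqref{cond} gives $\tilde z\geqslant C_0\sigma\geqslant\sigma$. So, on the event of Lemma \ref{lvar},
\[
u^T\Gamma u_0\geqslant\tilde z^2-C\sigma\tilde z,\qquad u^T\Gamma u\leqslant\widehat v(u)\leqslant\tilde z^2+C\sigma\tilde z .
\]
Here $C$ does not depend on $C_0$. For $C_0$ large enough, it follows that
\begin{equation}\label{drift}
\frac{u^T\Gamma u_0}{\sqrt{\widehat v(u)}}\geqslant\tilde z-C_0\sigma .
\end{equation}

Given $Y_\lambda$, the vector $u$ is fixed. The vector $\eta$ is then Gaussian, with mean $\Gamma P_bS^{-1}(\varepsilon+\zeta)=\Gamma u_0$ and covariance at most $\Gamma$. Hence, with probability at least $1-\alpha/s$,
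\[
u^T\eta\geqslant u^T\Gamma u_0-\sqrt{2\log(s/\alpha)}\,(u^T\Gamma u)^{1/2}.
\]
Together with \eqref{drift} and \eqref{cond}, this gives
\[
\widehat\xi_j(\lambda_\ell)\geqslant\tilde z-C_0\sigma-\sqrt{2\log(s/\alpha)}\geqslant t_\ell .
\]
The new exceptional events have total probability at most $s(6e^{-k}+\alpha/s)\leqslant2\alpha$. Adding those of $(i)$ proves $(ii)$.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

\noindent We verify \eqref{cond}. All estimates are uniform in $j\in I_1$. Let
\[
z_*=\sqrt{2L}+\sqrt{2\log(s/\alpha)},\qquad\text{so that}\quad 2L\leqslant z_*^2\leqslant8L .
\]
Fix $\gamma\in(0,1)$ with $C_0\sqrt{\kappa\gamma}\leqslant\delta/2$. Take $\ell=\lceil\log_2(\|b_j\|^2/\gamma)\rceil$ and $\lambda=\lambda_\ell$. Since $h\geqslant L$,
\[
\|b_j\|^2\leqslant\frac{\|b_j\|^2h}{\gamma L}\leqslant\lambda\leqslant\frac{2\|b_j\|^2h}{\gamma L}.
\]
By \eqref{spread}, $t_\ell=(1+o(1))\sqrt{2L}$. The right side of \eqref{cond} is therefore at most $(1+\delta/2+o(1))z_*$.

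Diagonalizing $(\mathrm{Id}_q\otimes\Gamma_j)^{1/2}\Sigma^{-1}(\mathrm{Id}_q\otimes\Gamma_j)^{1/2}$, we find weights $c_i\in[0,\|b_j\|^2]$ such that
\[
z_j^2=\sum_ic_i\mu_{j,i},\qquad z_j(\lambda)^2=\sum_i\frac{c_i\mu_{j,i}}{1+2\kappa\lambda\mu_{j,i}} .
\]
The terms with $i\leqslant H$ contribute at most $\pi_jz_j^2$ to the first sum. For $i>H$, we have $\|b_j\|^2\mu_{j,i}\leqslant\pi_jz_j^2/H$. Keeping only these last terms in the second sum gives
\[
\frac{1-\pi_j}{z_j(\lambda)^2}\leqslant\frac1{z_j^2}+\frac{4\kappa h\pi_j}{\gamma HL}
\leqslant\frac1{(1+\delta)^2z_*^2}+o\Big(\frac1L\Big),
\]
because $h=O(H)$. Thus $z_j(\lambda)\geqslant(1+\delta-o(1))z_*$, and \eqref{cond} holds for large $n$. Proposition \ref{prop} gives $P(\widehat I_1=I_1)\geqslant1-4\alpha\to1$. For the last statement, note that $\alpha=1/\log p$ gives $z_*=(1+o(1))(\sqrt{2\log p}+\sqrt{2\log s})$.\hfill$\Box$

\subsection{Proof of Theorem \ref{oracle}}

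\noindent Under the uniform prior, maximum likelihood maximizes the probability of exact recovery. It suffices to show that, with probability tending to $1$, exchanging one element of $I_1$ strictly increases the likelihood.

Let $g=\Sigma^{-1/2}\varepsilon$ and $V_i=\Sigma^{-1/2}(b\otimes X^{(i)})$. The $V_i$ are independent $N(0,R)$ vectors, independent of $g$, with $\tr R=z^2$. Replacing $j\in I_1$ by $i\notin I_1$ changes the log-likelihood by
\[
\Delta_{ij}=g^T(V_i-V_j)-\tfrac12\|V_i-V_j\|^2 .
\]
Write $V_i=V_i'+V_i''$, where $V_i''$ is the projection on the first $H$ eigenvectors of $R$, and let $R'$ and $R''$ be the two covariances. Since $bb^T\preceq\|b\|^2\mathrm{Id}_q$, the definition of $\pi$ gives
\[
\tr R''\leqslant\pi z^2,\qquad \|R'\|\leqslant\pi z^2/H\leqslant\pi z^2/\log p .
\]

Choose $i\notin I_1$ maximizing $g^TV_i'$ and $j\in I_1$ minimizing $g^TV_j'$. Given $g$, the $p$ scalar products are independent centered normal variables with variance $g^TR'g=z^2(1+o_P(1))$. The maximum of $m$ independent standard normal variables is $\sqrt{2\log m}+O_P(1)$. Hence
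\[
g^T(V_i'-V_j')=z\left(\sqrt{2\log p}+\sqrt{2\log s}\right)(1+o_P(1)).
\]
By \eqref{conc} and a union bound over all pairs, $\|V_i'-V_j'\|^2\leqslant2z^2(1+o_P(1))$. The double-primed vectors are independent of $g$ and of the chosen pair. So $\|V_i''-V_j''\|$ and $g^T(V_i''-V_j'')$ are both $O_P(\sqrt\pi\,z)$. Altogether,
\[
\Delta_{ij}\geqslant z\left(\sqrt{2\log p}+\sqrt{2\log s}\right)(\delta-o_P(1)),
\]
which is positive with probability tending to $1$.\hfill$\Box$

\subsection{Proof of Theorem \ref{stat}}

\noindent Let $m=\lceil3N/8\rceil$ and $r=N-2m$. Then $r\geqslant N/5$ and $m\geqslant3r/2$. For $t\in\mathbb{Z}$, put
\[
\Phi_t=\sum_{l=1}^m\big(a_l\cos(\omega_lt)+a_l'\sin(\omega_lt)\big).
\]
The $a_l$ and $a_l'$ are standard normal, the $\omega_l$ are uniform on $(0,\pi)$, and all are independent.

We first show that $\Phi=(\Phi_0,\dots,\Phi_{N-1})$ has a density on $\R^N$. Fix distinct frequencies. The derivatives of $\Phi$ in the amplitudes span the space $E$ generated by the vectors $(\cos\omega_lt)_t$ and $(\sin\omega_lt)_t$, which has dimension $2m$. By the choice of $(a_l,a_l')$, the derivative in $\omega_l$ can be any vector of the space $E_l$ spanned by $(t\cos\omega_lt)_t$ and $(t\sin\omega_lt)_t$.

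The space $E$ and any $\lceil r/2\rceil$ of the $E_l$ together span $\R^N$. Indeed, a vector $(c_t)$ orthogonal to them gives a polynomial $\sum_tc_tx^t$ of degree less than $N$. It has at least $2m+r=N$ zeros, counted with multiplicity, at the points $e^{\pm i\omega_l}$, so it vanishes. Since $m-r\geqslant r/2$, we can choose $r$ vectors one after another from distinct spaces $E_l$, each outside the span of $E$ and the preceding choices. The differential of the analytic map $(a,a',\omega)\mapsto\Phi$ is thus onto at one point, and hence almost everywhere. It follows that $\Phi$ has a density.

The affine map $t(\mathbf{i})=\sum_{l=1}^d(i_l-1)n^{l-1}$ sends $\mathcal{I}_n$ bijectively onto $\{0,\dots,N-1\}$. Define on $\mathbb{Z}^d$
\[
\varepsilon_{\mathbf{i}}=\tau\,\Phi_{t(\mathbf{i})}+\sigma w_{\mathbf{i}},\qquad \sigma^2=\frac{N}{5z^2},
\]
where $\tau>0$ and $w$ is an independent standard Gaussian white noise. For each value of the frequencies, this is a stationary Gaussian field. The smallest eigenvalue of $\Sigma$ is $\sigma^2$, with multiplicity at least $r$. Hence
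\[
z_j^2=\tr\Sigma^{-1}\geqslant\frac{N}{5\sigma^2}=z^2,\qquad \mu_{j,1}=\sigma^{-2}\leqslant\frac{5z_j^2}{N}.
\]

Now average over the frequencies. When $I_1=\{j\}$, we have $Y/\tau=\Phi+(X^{(j)}+\sigma w)/\tau$. Translation is continuous in $L^1(\R^N)$. So, as $\tau\to+\infty$, the law of $(X,Y/\tau)$ converges in total variation to that of $(X,\Phi)$, which does not depend on $j$. For large $\tau$, the $p$ possible laws of the data are therefore within total variation distance $\gamma$ of each other. The success probability of $\widetilde I$, averaged over $j$ and the frequencies, is then at most $1/p+\gamma$. The same bound must hold for some $j$ and some fixed frequencies.\hfill$\Box$

\end{document}
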